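# A Marketplace for Data with a Learned Allocation Function: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The data marketplace of Agarwal, Dahleh and Sarkar degrades data by a fixed rule and learns one price. Over $N$ adversarial buyers it is truthful and has regret $O(\sqrt{N\log N})$ against the best price. Its authors ask whether the degradation rule can itself be learned. We construct a truthful marketplace that competes with *every* monotone allocation function. If $d\ge2$ groups of features can each be sold at $K$ quality levels, we show that the minimax regret, for all $N,d,K$, is

$$\Theta\left(\min\left\{N,\ \sqrt{Nd\,\log K\cdot\log\min\Big\{K,\,2+\frac{N}{d\log K}\Big\}}\right\}\right).$$

For long horizons this is $\Theta(\sqrt{Nd}\,\log K)$. For continuous quality levels and $L$-Lipschitz accuracy, the regret is $O(\sqrt{Nd}\,\log(2Ld))$. Thus in the original Gaussian-noise market, under the original assumptions, the regret falls to the optimal $O(\sqrt N)$ while the benchmark grows from a one-parameter family to all monotone noise schedules. Each step solves one linear program, of polynomial size for fixed $d$. Exponential dependence on $d$ is unavoidable.

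## 1. Introduction

**Why Learn the Allocation Function?** In the marketplace of [1], a buyer brings a prediction task and bids for accuracy. An allocation function turns the bid into a noisy version of the data, and Myerson's rule [19] sets the payment. The shape of the allocation function is chosen in advance, and only a scalar price is learned. The revenue theorem of [1] (Theorem 5.2 there) therefore compares the market only with other prices for the same shape. Designing an adaptive allocation function is left open in Sections 5.3 and 6 of that paper.

**What Makes This Hard?** Allocation functions form an infinite-dimensional class, and revenue is discontinuous in the bids at which they jump. Let $Q$ be the set of versions on sale. Running Multiplicative Weights over all allocation functions with steps of width $\epsilon$ gives regret $O(\epsilon N+\sqrt{N\log|Q|/\epsilon})$, which is of order $N^{2/3}$ at best. We show that the $\sqrt N$ rate can be kept, and we determine the logarithmic factors.

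### 1.1 Overview of Contributions

**Optimal Regret Against All Allocation Functions.** Theorem 5.2 bounds the regret for any finite partially ordered set of versions, with no continuity assumption. Theorem 5.3 matches it up to an absolute constant whenever two or more groups of features are degraded separately.

**A Faster Rate in the Original Market.** Theorem 5.4 treats continuous noise levels and has no $\log N$ factor. Corollary 5.5 applies it to the market of [1].

**Computation.** The algorithm runs in time polynomial in $N$ and $|Q|$. Polynomial dependence on $\log|Q|$ is impossible (Proposition 5.6).

### 1.2 Motivating Example

We adapt an example from Section 4.1 of [1]. Two features are sold at qualities $q_1,q_2\in[0,1]$. Each buyer is equally likely to have accuracy $q_1$ and value $1/2$, or accuracy $q_2$ and value $1$.

Suppose both features are always degraded equally. Then every allocation function earns at most $1/2$ per buyer in expectation (Lemma D.1). Releasing the first feature at bid $1/2$ and the second at bid $1$ earns $3/4$. A market can thus have no regret against the best price and still lose $N/4$ to the best allocation function.

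### 1.3 Literature Review

**Online Data Pricing.** Learning a single posted price is classical [3, 18]. For data, the closest work after [1] is by Chen, Huh and Kandasamy [6]. They learn a price curve over amounts of homogeneous data, with adversarial regret $\widetilde O(m^{3/2}\sqrt N)$ for $m$ known buyer types and running time exponential in $m$. Their buyers choose from an anonymous menu and give partial feedback, so the two models are incomparable. Here every buyer may have a new accuracy curve, and versions need only be partially ordered.

**Chaining in Auctions.** Algorithmic chaining was developed in [12, 4]. The technique closest to ours is that of Han, Zhou, Flores, Ordentlich and Weissman [13], who obtain regret $O(\sqrt N\log N)$ against Lipschitz bidding policies in first-price auctions. We borrow their insight that a one-sided continuity of the reward is enough for chaining. Di Gregorio, Dütting, Fusco and Schwiegelshohn learn monotone mechanisms with Myerson payments for bilateral trade. They obtain $\widetilde O(\sqrt N)$ regret for i.i.d. values [8] and, in exponential time, for smooth adversaries [9]. These results do not cover allocations into a partial order. Moreover, bounding the entropy of each scale separately would not give the sharp logarithm in our problem.

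**Tools.** Our regularizer is a weighted conditional entropy, as in [15, 7]. Subtracting a second-order correction from the reward follows [5, 14, 21]. Telescoping logarithms of volume ratios across scales is familiar from metric embeddings [11]. The lower bound improves a path scale by scale, as in random matching [2, 20], on an order shaped like a diamond graph [17].

## 2. The Model: Participants and Dynamics

We use the model of [1], with money scaled so that the largest bid $\mathcal B_{\max}$ is $1$. In the original units, all regret bounds are multiplied by $\mathcal B_{\max}$. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

### 2.1 Sellers

**Versions.** The sellers' $M$ features can be delivered in versions that form a partially ordered set $Q$, with distinct least and greatest elements. In the main example the features are split into $d\le M$ groups, each with its own quality level. Then $Q=\{0,\dots,K-1\}^d$ or $Q=[0,1]^d$, ordered coordinatewise. The noising and masking rules of [1] have $d=1$. The division of revenue among sellers plays no role below.

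### 2.2 Buyers

**Value and Gain.** Buyer $n$ has a private value $\mu_n\in[0,1]$ per unit of accuracy. Her task determines a gain function $g_n:Q\to[0,1]$, where $g_n(q)$ is the expected accuracy of the model trained on version $q$. Her utility is $\mu_ng_n(q)$ minus her payment. As in [1], she visits once and does not misreport her task.

### 2.3 Marketplace

**Allocation and Revenue Functions.** An allocation function is any nondecreasing map $a:[0,1]\to Q$ from bids to versions. Its Myerson payment is

$$\mathrm{RF}(a;b,g)=b\,g(a(b))-\int_0^b g(a(z))\,dz .$$

### 2.4 Marketplace Dynamics

For $n=1,\dots,N$:

1. The market draws an allocation function $a_n$.
2. Buyer $n$ arrives with her task and bids $b_n\in[0,1]$.
3. She receives predictions trained on version $a_n(b_n)$ and pays $\mathrm{RF}_n(a_n):=\mathrm{RF}(a_n;b_n,g_n)$.
4. The market may evaluate $g_n$ at other versions.

The price update of [1] also uses Step 4, since it computes the revenue of every candidate price.

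## 3. Desirable Properties of the Marketplace

**Property 3.1 (Truthful).** For every realization of $a_n$, the bid $b_n=\mu_n$ maximizes the buyer's utility, and that utility is nonnegative.

**Property 3.2 (Revenue Maximizing over Allocation Functions).** Uniformly over sequences of buyers, the regret

$$\mathcal R(N)=\sup_{a}\sum_{n=1}^N\mathrm{RF}_n(a)-\sum_{n=1}^N\mathbb E\,\mathrm{RF}_n(a_n)$$

is $o(N)$. The supremum is over all allocation functions. The *minimax regret* is the infimum over markets of the worst-case regret.

**Property 3.3 (Efficient).** For finite $Q$, each step takes time polynomial in $N$ and $|Q|$, counting an evaluation of $g_n$ as one operation.

## 4. Marketplace Construction

The market describes an allocation function from coarse to fine. Each dyadic interval of bids receives a range of versions, and the ranges shrink as the intervals do.

### 4.1 Brackets

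Fix a depth $J\ge2$. For $0\le j\le J$, let $\mathcal I_j$ be the partition of $[0,1]$ into intervals $(l,r]$ of length $2^{-j}$, with $0$ added to the first. These intervals form a binary tree with leaves $\mathcal I_J$. Write $I^-$ for the parent of $I$, and $I_j(z)$ for the member of $\mathcal I_j$ containing $z$.

A *bracket* is a nonempty order interval $S=[u,v]=\{q\in Q:u\le q\le v\}$. Put $\bar g(S)=g(v)$.

**Definition 4.1.** A *bracket system* consists of finite families of brackets $\mathcal S_0=\{Q\},\mathcal S_1,\dots,\mathcal S_J$ with three properties.

- The members of $\mathcal S_J$ are singletons, which we identify with versions.
- For $S\in\mathcal S_{j-1}$, the number $k_j(S)$ of members of $\mathcal S_j$ contained in $S$ is positive.
- Each $S=[u,v]\in\mathcal S_j$ with $j<J$ has a *width* $\omega(S)\in(0,1]$ such that $g(v)-g(u)\le\omega(S)$ for every admissible gain function $g$.

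A *labelling* assigns $S_I\in\mathcal S_j$ to each $I\in\mathcal I_j$, so that $S_I\subseteq S_{I^-}$ and the leaf versions are nondecreasing from left to right.

### 4.2 Randomized Allocation Functions

We use variables $x_I(S,S')\ge0$ for $j\ge1$, $I\in\mathcal I_j$, $S\in\mathcal S_{j-1}$ and $S'\in\mathcal S_j$ with $S'\subseteq S$. Put $x_I(S')=\sum_Sx_I(S,S')$ and $x_{[0,1]}(Q)=1$. Let $\mathcal X$ be the polytope defined by two conditions:

1. $\sum_{S'}x_I(S,S')=x_{I^-}(S)$ for all $I$ and $S$.
2. For consecutive leaves $I,I'$, the distributions $x_I(\cdot)$ and $x_{I'}(\cdot)$ have a coupling supported on pairs $q\le q'$.

The parent–child marginals of any random labelling form a point of $\mathcal X$. Conversely, given $x\in\mathcal X$, we can draw leaf versions from left to right using the couplings. This gives a random allocation function that is constant on each leaf and has the prescribed leaf marginals.

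Define $m_{n,j}(x,z)=\sum_Sx_{I_j(z)}(S)\,\bar g_n(S)$. The expected revenue from buyer $n$ is the linear function

$$\mathrm{rev}_n(x)=b_n\,m_{n,J}(x,b_n)-\int_0^{b_n}m_{n,J}(x,z)\,dz .$$

### 4.3 Allocation Update Function

Choose an integer $J_0\ge1$ and $0<\eta\le2^{-J}/8$. Set $\eta_j=\eta\min\{2^j,2^{(j+J_0)/2}\}$. Then

$$\sum_{j=1}^J\eta_j\le\frac14,\qquad \kappa:=\sum_{j=1}^J2^{-j}\eta_j\le4\eta J_0. \tag{1}$$

Write $x_I(S'\mid S)=x_I(S,S')/x_{I^-}(S)$. The regularizer is

$$\Phi(x)=\sum_{j=1}^J\frac{C_j(x)}{\eta_j},\qquad C_j(x)=\sum_{I\in\mathcal I_j}\sum_Sx_{I^-}(S)\,\omega(S)\,\mathrm{KL}\big(x_I(\cdot\mid S)\,\big\|\,\mathrm{Unif}\big).$$

Here $\mathrm{Unif}$ is uniform on the $k_j(S)$ available brackets, and terms of zero mass are $0$. The function $\Phi$ is continuous, convex and nonnegative.

We also charge a penalty when the brackets at the bid reach above the version delivered:

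$$\mathrm{pen}_n(x)=4b_n\sum_{j=1}^J\eta_j\big(m_{n,j-1}(x,b_n)-m_{n,J}(x,b_n)\big).$$

> **Algorithm 1: ALLOCATION-UPDATE.** For $n=1,\dots,N$:
>
> 1. Let $x_n$ maximize $\sum_{s<n}\big(\mathrm{rev}_s(x)-\mathrm{pen}_s(x)\big)-\Phi(x)$ over $\mathcal X$.
> 2. Draw $a_n$ from $x_n$ as in Section 4.2, and charge $\mathrm{RF}_n(a_n)$.

Appendix C specifies the bracket systems and parameters.

## 5. Main Results

### 5.1 Assumptions

**Assumption 1 (Monotone Gain).** Each $g_n$ is nondecreasing on $Q$.

This is the monotonicity assumption of [1], stated for our set of versions. It is in force throughout. The next assumption is used only for continuous quality levels.

**Assumption 2 (Lipschitz Gain).** $Q=[0,1]^d$, and $|g_n(q)-g_n(q')|\le L\|q-q'\|_\infty$ for a known integer $L\ge1$.

### 5.2 Truthfulness

**Proposition 5.1.** Algorithm 1 satisfies Property 3.1.

This is Myerson's argument, recalled in Appendix A.

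### 5.3 Revenue Maximization

Define

$$\Psi(N,d,K)=\min\left\{N,\ \sqrt{Nd\,\log K\cdot\log\min\Big\{K,\,2+\frac N{d\log K}\Big\}}\right\}.$$

**Theorem 5.2 (Upper Bound).** Let $Q$ be finite, with at most $H$ elements in any chain. For every sequence of buyers, Algorithm 1 satisfies

$$\mathcal R(N)\le C\sqrt{N\log|Q|\cdot\log\min\Big\{H,\,2+\frac N{\log|Q|}\Big\}}.$$

For $Q=\{0,\dots,K-1\}^d$, it satisfies $\mathcal R(N)\le C\,\Psi(N,d,K)$.

The proof, in Appendices B and C, rests on two facts. First, a near-optimal allocation function gains little from lowering all its thresholds, and this bounds its total penalty. Second, if we describe it by *randomly enlarged* brackets, the description costs telescope. The factor $\log|Q|$ is then paid once for all scales together.

**Theorem 5.3 (Lower Bound).** Let $Q=\{0,\dots,K-1\}^d$ with $d,K\ge2$, and let $N\ge1$. For every market there is a fixed sequence of buyers with $\mathcal R(N)\ge c\,\Psi(N,d,K)$. This holds even if the market sees $g_n$ before choosing $a_n$. For $d=1$, the same statement holds with the bound $c\sqrt N$.

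See Appendix D for the proof. For $d\ge2$ the minimax regret is therefore $\Theta(\Psi(N,d,K))$, and tailoring the allocation to the current task improves it by at most a constant factor. Letting $K\to\infty$ shows that continuous quality levels need some condition beyond monotonicity.

**Theorem 5.4 (Continuous Quality Levels).** Under Assumption 2, Algorithm 1 satisfies

$$\mathcal R(N)\le C\sqrt{Nd}\,\log(2Ld).$$

The minimax regret is always at least $c\sqrt N$. It is at least $c\sqrt{Nd}\,\log(2L)$ if $d\ge2$ and $N\ge d(L+1)\log(L+1)$.

For such $N$, the bounds match whenever $2\le d\le L$. See Appendices C and D for the proof.

**Corollary 5.5 (The Original Market).** Consider the market of [1] with its Gaussian allocation function, which adds noise of scale $\max(0,p-b)$ at price $p$ and bid $b$. Assume, as there, that accuracy is monotone and that revenue is $\mathcal L$-Lipschitz in $p\ge0$ for every task and bid. Then Algorithm 1 has regret at most

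$$C\,\mathcal B_{\max}\sqrt N\,\log(2+\mathcal L)$$

against all nonincreasing maps from bids to noise scales in $[0,\mathcal B_{\max}]$.

The bound in [1] is $C\mathcal B_{\max}\sqrt{N\log(\mathcal B_{\max}\mathcal L\sqrt N)}$. Its proof compares against prices in the bid range, all of which belong to our benchmark. Corollary 5.5 enlarges the benchmark and removes the factor $\sqrt{\log N}$, at the cost of $\log\mathcal L$ in place of $\sqrt{\log\mathcal L}$.

Theorem 5.4 also covers the masking rule of [1]. With $M$ features of length $T$, changing the retention probability by $\epsilon$ changes a coupled mask with probability at most $MT\epsilon$. Assumption 2 then holds with $L=MT$.

### 5.4 Efficiency

**Proposition 5.6.**

(i) At an additional regret of at most $1$, each step of Algorithm 1 can be implemented by one linear program. Its size is polynomial in $N$ and $|Q|$ in Theorem 5.2, and in $(2LdN)^d$ in Theorem 5.4. Hence Property 3.3 holds.

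(ii) Let $Q=\{0,\dots,K-1\}^d$ with $d\ge2$. Suppose a market accesses the gain functions only through at most $E$ evaluations in total, where $E+N\le K^{d-1}/(8d)$. Then its worst-case regret is at least $N/8$.

See Appendix E for the proof.

## 6. Conclusion

**Contributions.** A truthful data marketplace can learn its whole allocation function at a $\sqrt N$ rate. With two or more separately degraded groups of features and finitely many quality levels, the minimax regret is determined up to an absolute constant.

**Future Work.** Two gaps remain. For $d=1$, our bounds have the optimal order in $N$ but do not determine the dependence on $K$ or $L$. Under Assumption 2 with $d$ much larger than $L$, we do not know whether $\log(2Ld)$ can be replaced by $\log(2L)$. It would also be useful to find classes of gain functions that allow running time polynomial in $d$.

## Appendix A. Truthfulness

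*Proof of Proposition 5.1.* The function $h=g_n\circ a_n$ is nondecreasing and does not depend on the bid. Bidding $b$ gives utility $U(b)=(\mu_n-b)h(b)+\int_0^bh$. Hence $U(\mu_n)\ge0$, and

$$U(\mu_n)-U(b)=\int_b^{\mu_n}\big(h(z)-h(b)\big)\,dz\ge0 .\qquad\blacksquare$$

## Appendix B. Allocation Update: A General Regret Bound

Fix $x,y\in\mathcal X$. Where $y_{I^-}(S)=0$, let $y_I(\cdot\mid S)$ be uniform. Where $x_{I^-}(S)=0$, set $x_I(\cdot\mid S)=y_I(\cdot\mid S)$. Along any root-to-leaf path, these kernels define two Markov chains of nested brackets, with the marginals prescribed by $x$ and $y$. Denote their expectations by $\mathbb E_x$ and $\mathbb E_y$. Put

$$D_I=\frac1{\eta_j}\sum_Sy_{I^-}(S)\,\omega(S)\,\mathrm{KL}\big(y_I(\cdot\mid S)\,\|\,x_I(\cdot\mid S)\big)\quad(I\in\mathcal I_j,\ j\ge1),\qquad D(y,x)=\sum_ID_I .$$

**Lemma B.1.** Let $F$ be affine and let $x$ maximize $F-\Phi$ on $\mathcal X$. For every $y\in\mathcal X$,

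$$F(y)-\Phi(y)\le F(x)-\Phi(x)-D(y,x).$$

*Proof.* The function $\Phi$ is a positive combination of blocks $\psi(v)=\sum_iv_i\log(kv_i/|v|)$, where $v=x_I(S,\cdot)$, $|v|=\sum_iv_i$ and $k=k_j(S)$. Let $v'$ be the corresponding block of $y$, and let $\psi'$ be the one-sided derivative at $v$ in the direction $v'-v$. By convexity, $\psi'<\infty$. Optimality gives $F(y)-F(x)\le\Phi'(x;y-x)$, so no block has $\psi'=-\infty$.

If $v\ne0$, this forces $v'_i=0$ whenever $v_i=0$. Differentiating on the support of $v$ gives

$$\psi(v')-\psi(v)-\psi'=\sum_iv_i'\log\frac{v_i'/|v'|}{v_i/|v|}.$$

If $v=0$, the left side is $0$ by homogeneity, which agrees with our convention for the kernels. Summing over blocks gives $\Phi(y)-\Phi(x)-\Phi'(x;y-x)=D(y,x)$, and the claim follows. $\blacksquare$

**Lemma B.2 (Stability).** For all $x,y\in\mathcal X$ and every buyer $n$,

$$\mathrm{rev}_n(y)-\mathrm{pen}_n(y)-D(y,x)\le\mathrm{rev}_n(x)+\kappa/4 .$$

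*Proof.* Drop the index $n$ and assume $D=D(y,x)<\infty$. We use the Gibbs variational inequality [10]: for $\theta>0$,

$$\mathbb E_{P'}X\le\theta\,\mathrm{KL}(P'\|P)+\theta\log\mathbb E_Pe^{X/\theta}. \tag{2}$$

*The integral term.* Fix a root-to-leaf path $I_0,\dots,I_J$, with random brackets $S_0\supseteq\dots\supseteq S_J=\{q\}$. Let $V_j(S)$ be the mean of $g(q)$ when the $x$-chain is started at $S_j=S$. Then

$$\mathbb E_yg(q)-\mathbb E_xg(q)=\sum_{j=1}^J\mathbb E_y\big[V_j(S_j)-V_{j-1}(S_{j-1})\big].$$

Given $S_{j-1}=S$, the $j$th increment has mean zero under $x$ and lies in an interval of length $\omega(S)\le1$. By Hoeffding's lemma [16], the last term of (2) is at most $\omega(S)^2/(8\theta)$, both for the increment and for its negative. Taking $\theta=t_j\omega(S)/\eta_j$, for any $t_j>0$, gives

$$\big|\mathbb E_yg(q)-\mathbb E_xg(q)\big|\le\sum_{j=1}^J\Big(t_jD_{I_j}+\frac{\eta_j}{8t_j}\Big). \tag{3}$$

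Choose $t_j=2^{j-1}$ and integrate over the leaves. Each $I\in\mathcal I_j$ has length $2^{-j}$, so

$$\int_0^1|m_J(y,z)-m_J(x,z)|\,dz\le D/2+\kappa/4. \tag{4}$$

*The term at the bid.* Now take $I_j=I_j(b)$ and define

$$e_j=\mathbb E_y[g(q)-V_j(S_j)],\qquad \gamma_j=\mathbb E_y[\bar g(S_{j-1})-g(q)]\ge0 .$$

Then $e_J=0$, $e_0=m_J(y,b)-m_J(x,b)$ and $\mathrm{pen}(y)=4b\sum_j\eta_j\gamma_j$.

Given $S_{j-1}=S$, let $Z=\bar g(S)-V_j(S_j)\in[0,\omega(S)]$. The $j$th increment equals $\mathbb E_xZ-Z$. Take $\theta=\omega(S)/(4\eta_j)$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$,

$$\theta\log\mathbb E_xe^{(\mathbb E_xZ-Z)/\theta}\le\frac{\mathbb E_xZ^2}{2\theta}\le2\eta_j\,\mathbb E_xZ=2\eta_j\big(\bar g(S)-V_{j-1}(S)\big).$$

Apply (2) and average over $S$ under $y$. This gives

$$e_{j-1}-e_j\le D_{I_j}/4+2\eta_j(\gamma_j+e_{j-1}).$$

Let $e^*=\max_je_j\ge0$. Summing over the indices after a maximizing one, and using (1),

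$$e^*\le D/4+2\sum_j\eta_j\gamma_j+e^*/2 .$$

Hence $be_0\le be^*\le D/2+\mathrm{pen}(y)$. Adding (4) proves the lemma. $\blacksquare$

From now on, extend each allocation function to $\mathbb R$ by $a(z)=a(0)$ for $z<0$ and $a(z)=a(1)$ for $z>1$.

**Definition B.3.** A *cover* of $a$ is a random labelling such that, for every admissible $g$, every node $I$ and every $z\in I$,

$$g(a(z))\le\bar g(S_I)\le g\big(a(z+5|I|)\big)+|I|. \tag{5}$$

We identify a cover with its point $y\in\mathcal X$. Condition (5) always holds at the root.

**Lemma B.4.** If every allocation function has a cover $y$ with $\Phi(y)\le\Phi^*$, then

$$\mathcal R(N)\le\Phi^*+200\,\eta J_0N+6\cdot2^{-J}N .$$

*Proof.* Let $W_n=\max_{x\in\mathcal X}\{\sum_{s\le n}(\mathrm{rev}_s-\mathrm{pen}_s)(x)-\Phi(x)\}$. Then $W_0\le0$. Lemmas B.1 and B.2 give $W_n\le W_{n-1}+\mathrm{rev}_n(x_n)+\kappa/4$. So for every $y\in\mathcal X$,

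$$\sum_n\mathrm{rev}_n(y)-\sum_n\mathrm{rev}_n(x_n)\le\Phi(y)+\sum_n\mathrm{pen}_n(y)+\kappa N/4. \tag{6}$$

Let $a$ have total revenue within $\xi>0$ of the supremum. Let $y$ be its cover, and put $h_n=g_n\circ a$. For $t>0$,

$$\int_0^{b_n}\big(h_n(z+t)-h_n(z)\big)dz=\int_{b_n}^{b_n+t}h_n-\int_0^th_n\le t. \tag{7}$$

By (7) and by (5) at the leaves,

$$\mathrm{rev}_n(y)\ge\mathrm{RF}_n(a)-6\cdot2^{-J}. \tag{8}$$

The shift $z\mapsto a(z+t)$ is also an allocation function, so its total revenue exceeds that of $a$ by at most $\xi$. With (7), this gives

$$\sum_nb_n\big(h_n(b_n+t)-h_n(b_n)\big)\le tN+\xi .$$

Use this with $t=5\cdot2^{1-j}$, together with the upper bound of (5) at level $j-1$ and the lower bound of (5) at the leaves. We obtain

$$\sum_n\mathrm{pen}_n(y)\le4\sum_j\eta_j\big(12\cdot2^{-j}N+\xi\big)\le48\kappa N+\xi. \tag{9}$$

Combine (6), (8), (9) and (1), and let $\xi\to0$. $\blacksquare$

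## Appendix C. Revenue Maximization: Upper Bounds

### C.1 Finite Sets of Versions

Put $\lambda=\log|Q|$. For $1\le j<J$, let $\mathcal S_j$ contain all brackets. Let $\mathcal S_J$ contain all singletons, and set $\omega\equiv1$. Note that $k_j(S)\le|S|^2$.

We use $H$ only through the existence of a function $\rho:Q\to[0,H\lambda]$ with

$$\log|[u,v]|\le\rho(v)-\rho(u)\qquad\text{for all }u\le v. \tag{10}$$

In general, let $\rho(q)$ be $\lambda$ times the size of a longest chain ending at $q$. On $\{0,\dots,K-1\}^d$, the function $\rho(q)=(\log2)\sum_iq_i$ also satisfies (10). For grids we may therefore take $H=K$.

**Lemma C.1 (Telescoping Cover).** Every allocation function $a$ has a cover $y$ with

$$\sum_{j=1}^J2^{-j}C_j(y)\le27\lambda,\qquad C_j(y)\le64H\lambda\quad(2\le j\le J).$$

*Proof.* Write $A_\delta(z)=[a(z),a(z+\delta)]$. Label each leaf $(l,r]$ by $a(r)$. For every other non-root node $I=(l,r]$, of length $\delta$, make the following draws independently of all other nodes:

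- Draw $s$ uniformly from $I$.
- Given $s$, draw $u_I$ uniformly from $A_\delta(s-4\delta)$ and, independently, $v_I$ uniformly from $A_\delta(s+3\delta)$.

Set $S_I=[u_I,v_I]$. Then

$$a(l-4\delta)\le u_I\le a(l-2\delta),\qquad a(r+2\delta)\le v_I\le a(r+4\delta). \tag{11}$$

A child of $I$ has length $\delta/2$, so its label lies in $[a(l-2\delta),a(r+2\delta)]\subseteq S_I$. Thus we have a labelling, and (11) gives (5).

Define

$$\phi(\delta)=\int_0^1\log|A_\delta(z)|\,dz\in[0,\lambda].$$

Shifting the integrand by $t$ changes this integral by at most $|t|\lambda$.

Let $j\ge2$ and $\delta=2^{-j}$. For $z\in I\in\mathcal I_j$, (11) gives $S_{I^-}\subseteq A_{32\delta}(z-10\delta)$. Hence

$$\delta\sum_{I\in\mathcal I_j}\mathbb E\log k_j(S_{I^-})\le2\int_0^1\log|A_{32\delta}(z-10\delta)|\,dz\le2\phi(32\delta)+20\delta\lambda. \tag{12}$$

The left side is at least $\delta C_j$. By (10), the integral is at most

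$$\int_0^1\big(\rho(a(z+22\delta))-\rho(a(z-10\delta))\big)dz\le32\delta H\lambda .$$

This proves the second claim.

Now let $2\le j<J$. Since $S_I$ is independent of $S_{I^-}$,

$$C_j=\sum_{I\in\mathcal I_j}\big(\mathbb E\log k_j(S_{I^-})-\mathrm{Ent}(S_I)\big),$$

where $\mathrm{Ent}$ is Shannon entropy. A bracket determines its endpoints, and conditioning on $s$ cannot increase entropy. Therefore

$$\delta\sum_{I\in\mathcal I_j}\mathrm{Ent}(S_I)\ge\int_0^1\big(\log|A_\delta(s-4\delta)|+\log|A_\delta(s+3\delta)|\big)ds\ge2\phi(\delta)-7\delta\lambda .$$

Together with (12), this yields

$$2^{-j}C_j\le2\phi(2^{5-j})-2\phi(2^{-j})+27\cdot2^{-j}\lambda .$$

When we sum over $2\le j<J$, at most five positive $\phi$-terms survive. The sum is thus at most $10\lambda+13.5\lambda$. Finally, $C_1/2\le2\lambda$ and $2^{-J}C_J\le\lambda$. $\blacksquare$

*Proof of Theorem 5.2.* Revenue lies in $[0,1]$, so $\mathcal R(N)\le N$ for any parameters. This settles the case $N<16\lambda$. Otherwise take

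$$J=\Big\lfloor\tfrac12\log_2\frac N\lambda\Big\rfloor,\qquad J_0=\min\{J,\lceil\log_2H\rceil\},\qquad \eta=\frac18\sqrt{\frac\lambda{NJ_0}} .$$

Then $J\ge2$ and $\eta\le2^{-J}/8$. Levels $j>J_0$ exist only if $2^{J_0}\ge H$. So Lemma C.1 gives

$$\Phi(y)\le\frac{27\lambda}\eta+\frac{64\lambda}\eta\sum_{i\ge1}2^{-i/2}\le\frac{182\lambda}\eta .$$

By Lemma B.4, $\mathcal R(N)\le C\sqrt{N\lambda J_0}$. Since $J_0\le C\log\min\{H,2+N/\lambda\}$, the first bound follows. For grids, substitute $H=K$ and $\lambda=d\log K$. $\blacksquare$

### C.2 Continuous Quality Levels

*Proof of the upper bound in Theorem 5.4.* We may assume $N\ge16d$. Take

$$J=\Big\lfloor\tfrac12\log_2\frac Nd\Big\rfloor,\qquad J_0=\lceil\log_2(2Ld)\rceil,\qquad\eta=\frac18\sqrt{\frac dN}.$$

*The bracket system.* Let $\epsilon_j=2^{-\max(j,J_0)}/L$ and $\Gamma_j=\{\epsilon_j,2\epsilon_j,\dots,1\}^d$. Then $\log|\Gamma_j|\le2d\max(j,J_0)$. For $1\le j<J$, let

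$$\mathcal S_j=\big\{[u-\epsilon_j\mathbf 1,\,v]:u,v\in\Gamma_j,\ u\le v\big\}.$$

Let $\mathcal S_J$ consist of the singletons of $\Gamma_J$. Set $\omega(S)=\min\{1,L\operatorname{diam}_\infty S\}$. At every level, $\log k_j(S)\le4d\max(j,J_0)$.

*The cover.* Given $a$, let $a^{(j)}(z)$ be the least point of $\Gamma_j$ that is at least $a(z)$. Label $I=(l,r]\in\mathcal I_j$ as follows.

- If $1\le j\le\min(J_0,J-1)$, draw $u_I,v_I$ as in Lemma C.1, for the function $a^{(J_0)}$ and the ordered set $\Gamma_{J_0}$. Use $[u_I-\epsilon_j\mathbf 1,v_I]$.
- If $J_0<j<J$, use $[a^{(j)}(l)-\epsilon_j\mathbf 1,\ a^{(j)}(r)]$.
- If $j=J$, use $a^{(J)}(r)$.

As $j$ grows, $a^{(j)}$ does not increase and $a^{(j)}-\epsilon_j\mathbf 1$ does not decrease. With (11), this shows that the labels are nested. The top of $S_I$ is at least $a(r)$, and

$$S_I\subseteq\big[a(l-4|I|)-\epsilon_j\mathbf 1,\ a(r+4|I|)+\epsilon_j\mathbf 1\big]. \tag{13}$$

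Since $L\epsilon_j\le|I|$, condition (5) holds.

*Coarse levels.* For $j\le\min(J_0,J-1)$, the boxes correspond bijectively to the brackets of $\Gamma_{J_0}$, with the same inclusions. Since $\omega\le1$, Lemma C.1 bounds the sum of $2^{-j}C_j$ over these levels by $54dJ_0$. If $J\le J_0$, the leaves add at most $4dJ_0$. So the levels $j\le J_0$ contribute at most $58dJ_0/\eta$ to $\Phi$.

*Fine levels.* Each coordinate of $a$ has total variation at most $1$. At a given level, the intervals $(l-4|I|,r+4|I|]$ cover each point at most nine times. So for $J_0\le j<J$, (13) gives

$$\sum_{I\in\mathcal I_j}\omega(S_I)\le L\big(9d+2^{j+1}\epsilon_j\big)=9Ld+2\le\tfrac{11}2\,2^{J_0}.$$

Hence $C_j\le44\cdot2^{J_0}dj$ for $J_0<j\le J$. These levels contribute to $\Phi$ at most

$$\frac{44d}\eta\sum_{i\ge1}(J_0+i)2^{-i/2}\le\frac{CdJ_0}\eta .$$

Lemma B.4 now gives $\mathcal R(N)\le CJ_0\sqrt{Nd}$. $\blacksquare$

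*Proof of Corollary 5.5.* Rescaling money to $\mathcal B_{\max}=1$ leaves $\mathcal L$ unchanged. For $q\le1$, let $g(q)$ be a task's gain at noise scale $1-q$. For $q\in[0,1]$, the revenue at bid $1$ and price $2-q$ is

$$g(q)-\int_{q-1}^qg(t)\,dt .$$

This is $\mathcal L$-Lipschitz in $q$, and the integral is $1$-Lipschitz. So $g$ is $(\mathcal L+1)$-Lipschitz on $[0,1]$. Apply Theorem 5.4 with $d=1$ and $L=\lceil\mathcal L\rceil+1$. $\blacksquare$

## Appendix D. Revenue Maximization: Lower Bounds

Draw the bids independently, and independently of all gain functions, from the equal-revenue law

$$\Pr(b\ge p)=\min\{1,1/(2p)\},\qquad 0<p\le1 .$$

This law has density at least $1/2$ on $[1/2,1)$ and an atom of mass $1/2$ at $1$.

**Lemma D.1.** If $p\Pr(b\ge p)\le1/2$ for all $p$, then $\mathbb E\,\mathrm{RF}(a;b,g)\le1/2$ for every fixed $a$ and $g$.

*Proof.* Revenue is linear in $h=g\circ a$, and $h=\int_0^1\mathbf 1[h>t]\,dt$. Each nonzero indicator is a step at some point $\tau$. It earns at most $\tau\mathbf 1[b\ge\tau]$. $\blacksquare$

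Every market thus earns at most $N/2$ in expectation, even if it sees $g_n$ first. It remains to bound from below the *excess* $\mathbb E\sup_a\sum_n\mathrm{RF}_n(a)-N/2$. Averaging then gives a fixed sequence of buyers whose regret is at least the excess.

**Lemma D.2.** Let $m\ge2$, and let $X_1,\dots,X_m$ be independent copies of $\sum_i\varepsilon_i\alpha_i$, where the $\varepsilon_i$ are independent uniform signs. Suppose $\nu\ge16\log(2m)$ of the fixed coefficients satisfy $|\alpha_i|\ge1/8$. Then $\mathbb E\max_kX_k\ge c\sqrt{\nu\log m}$.

*Proof.* Let $t=\lceil\log_{16}m\rceil\le\nu$. Split the terms into $t$ blocks, each with at least $\nu/(2t)$ large coefficients. A block sum $Y$ is symmetric, with $\mathbb EY^2\ge\nu/(128t)$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives

$$\Pr\big(Y\ge\tfrac12\sqrt{\mathbb EY^2}\big)\ge3/32>1/16 .$$

Hence $X_k\ge\theta:=\sqrt{\nu t/512}$ with probability at least $16^{-t}\ge1/(16m)$. Finally,

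$$\mathbb E\max_kX_k=\mathbb E\big(\max_kX_k-X_1\big)\ge\theta\Pr(X_1\le0)\Pr\big(\max_{k\ge2}X_k\ge\theta\big)\ge\tfrac\theta2\big(1-e^{-1/32}\big).\qquad\blacksquare$$

The next lemma makes the same buyers contribute to the excess at each of $J$ scales.

**Lemma D.3.** Let $Q=\{0,\dots,K-1\}^2$. Suppose the integers $m\ge2$ and $J\ge1$ satisfy $(2m)^J\le K-1$ and $N\ge128\cdot4^JJ\log(2m)$. Then some distribution of gain functions gives excess at least $cJ\sqrt{N\log m}$.

*Proof.*

*Versions.* Consider words $w=(k_1,e_1,\dots,k_J,e_J)$ with $k_i\in\{0,\dots,m-1\}$ and $e_i\in\{0,1\}$. Map $w$ to the version

$$P(w)=\Big(1+\sum_i(2k_i+e_i)(2m)^{J-i},\ \ 1+\sum_i\big(2(m-1-k_i)+e_i\big)(2m)^{J-i}\Big).$$

If two words first differ in a $k$-letter, their versions are incomparable. If they first differ in an $e$-letter, the word with $0$ gives the smaller version.

*Gain functions.* A prefix of depth $j$ is a string $u=(k_1,e_1,\dots,k_j,e_j)$. Buyer $n$ has independent fair bits $\beta_n(u,k)$, one for each prefix $u$ of depth less than $J$ and each $k$. She *follows* a prefix if every $e_i$ in it equals $\beta_n(u_{i-1},k_i)$, where $u_{i-1}$ is its initial segment of depth $i-1$. She *rejects* a word if this equality fails somewhere and $e_i=0$ at the first failure. Otherwise she *accepts* it.

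Acceptance is closed upward. To see this, let $P(w)<P(w')$, so that the words first differ at $e_i=0$, $e'_i=1$. If there is a failure before $i$, both words have the same status. If not, then $w$ is rejected when the $i$th bit is $1$, and $w'$ is accepted when it is $0$.

Let $g_n(q)=1$ if $q\ge P(w)$ for some accepted $w$, and $g_n(q)=0$ otherwise. This function is monotone and vanishes at $(0,0)$. It equals $1$ at $P(w)$ exactly when $w$ is accepted.

*Allocation functions.* A *plan* $\sigma$ maps binary strings of length less than $J$ to $\{0,\dots,m-1\}$. It expands a binary string $s=(e_1,\dots,e_j)$ into a prefix $u_\sigma(s)$ by setting $k_i=\sigma(e_1,\dots,e_{i-1})$. For $e\in\{0,1\}^J$, put

$$p(e)=\tfrac12+\sum_ie_i2^{-i-1}.$$

For $z<1/2$, let $a_\sigma(z)=(0,0)$. For $z\ge1/2$, let $a_\sigma(z)=P(u_\sigma(e))$, where $p(e)$ is the largest such price not exceeding $z$. This is a nondecreasing map.

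There is exactly one $e^n\in\{0,1\}^J$ such that buyer $n$ follows $u_\sigma(e^n)$. She accepts $u_\sigma(e)$ exactly when $p(e)\ge p(e^n)$. Hence

$$\mathrm{RF}_n(a_\sigma)=p(e^n)\,\mathbf 1[p(e^n)\le b_n].$$

*Choosing the plan.* Let $\pi_n(s)$ be the average of $p(e)\mathbf 1[p(e)\le b_n]$ over the strings $e\in\{0,1\}^J$ extending $s$. Set

$$Z_j=\sum_n\pi_n(e^n_1,\dots,e^n_j).$$

Then $\mathbb EZ_0=N/2$, and $Z_J$ is the total revenue of $a_\sigma$.

Let $\mathcal F_j$ be generated by all bids and all bits $\beta_n(u,k)$ with $u$ of depth less than $j$. We choose $\sigma$ level by level, so that its values on strings shorter than $j$ are $\mathcal F_j$-measurable. For $s$ of length $j<J$, write $u=u_\sigma(s)$ and

$$\alpha_n(s)=\tfrac12\big(\pi_n(s0)-\pi_n(s1)\big),\qquad X_k(s)=\sum_{n\text{ follows }u}\big(1-2\beta_n(u,k)\big)\alpha_n(s).$$

Let $\sigma(s)$ maximize $X_k(s)$ over $k$. Then

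$$Z_{j+1}-Z_j=\sum_{s\in\{0,1\}^j}\max_kX_k(s).$$

Given $\mathcal F_j$, the $m$ variables $X_k(s)$ are independent copies of one signed sum. In particular, $\mathbb E[Z_{j+1}-Z_j\mid\mathcal F_j]\ge0$.

*Counting large coefficients.* The prices extending $s$ are equally spaced in an interval $[l,l+\Delta)$, starting at $l$, where $\Delta=2^{-j-1}$. Suppose $b_n\in[l+\Delta/4,\,l+\Delta/2)$. Then $\pi_n(s1)=0$ and $\pi_n(s0)\ge1/4$, so $\alpha_n(s)\ge1/8$. Such a bid has probability at least $2^{-j}/16$.

Fix any prefix $u$ of depth $j$, with $e$-letters $s$. A buyer follows $u$ with probability $2^{-j}$, independently of her bid. The number of followers with such a bid is therefore binomial, with mean at least $N4^{-j}/16$. By the Chernoff bound, it is below $N4^{-j}/32$ with probability at most

$$\exp(-N4^{-j}/128)\le(2m)^{-4J}.$$

There are $(2m)^j$ prefixes. So on an $\mathcal F_j$-measurable event of probability at least $1/2$, all of them have at least $N4^{-j}/32\ge16\log(2m)$ such followers. This includes the prefixes selected by $\sigma$. Lemma D.2 gives

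$$\mathbb E[Z_{j+1}-Z_j]\ge c\,2^j\sqrt{N4^{-j}\log m}=c\sqrt{N\log m}.$$

Summing over $0\le j<J$ completes the proof. $\blacksquare$

*Proof of Theorem 5.3.*

*One coordinate.* Let $g_n(q)=\mathbf 1[q_1\ge1]$. Releasing the data at bid $1/2$ earns $N/2$. Releasing it at bid $1$ earns a $\mathrm{Binomial}(N,1/2)$ amount. By the Paley–Zygmund bound in Lemma D.2, the excess is at least $c\sqrt N$. This proves the claim for $d=1$.

*Two coordinates.* We show that excess $c\Psi(N,1,K)$ is attainable. Let $\ell=\min\{\log_2(K-1),N/512\}$. If $\ell<2$, then $K\le4$ or $N<1024$. In that case $\Psi(N,1,K)\le C\sqrt N$, and the previous construction suffices. Otherwise set

$$J=\Big\lfloor\min\Big\{\frac\ell2,\ \log_4\frac N{128\ell}\Big\}\Big\rfloor\ge1,\qquad m=\lfloor2^{\ell/J-1}\rfloor\ge2 .$$

Then $(2m)^J\le2^\ell\le K-1$ and $128\cdot4^JJ\log(2m)\le128\cdot4^J\ell\le N$. Also

$$\log_2m\ge\max\{1,\ell/J-2\}\ge\ell/(3J).$$

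So Lemma D.3 gives excess at least $c\sqrt{NJ\ell}$. If $\ell=N/512$, this is at least $cN$. Otherwise $\ell=\Theta(\log K)$ and $J\ge c\log\min\{K,2+N/\log K\}$. In both cases the excess is at least $c\Psi(N,1,K)$.

*General $d$.* Form $t=\min\{N,\lfloor d/2\rfloor\}$ disjoint pairs of coordinates, and divide the buyers among them as evenly as possible. Use the two-coordinate construction on each pair. Allocation functions on different pairs combine coordinatewise, so the excesses add.

If $t=N$, the total is at least $cN$. Otherwise $t\ge d/3$, and each pair has at least $\lfloor N/t\rfloor\ge N/d$ buyers. Since $\Psi$ is nondecreasing in its first argument, the total is at least

$$c\,\frac d3\,\Psi(N/d,1,K)=\frac c3\,\Psi(N,d,K).\qquad\blacksquare$$

*Proof of the lower bounds in Theorem 5.4.* Take $K=L+1$ and place the constructions above on the grid $\Gamma=\{0,1/L,\dots,1\}^d$. Extend each gain function by

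$$\tilde g(q)=\max_{p\in\Gamma}\big(g(p)-L\|(p-q)_+\|_\infty\big).$$

The extension is monotone and $L$-Lipschitz, takes values in $[0,1]$, and agrees with $g$ on $\Gamma$. Lemma D.1 still applies, and the excess cannot decrease. So the bounds of Theorem 5.3 hold with $K=L+1$. Finally, $\Psi(N,d,K)=\sqrt{Nd}\,\log K$ when $N\ge dK\log K$. $\blacksquare$

## Appendix E. Efficiency

*Proof of Proposition 5.6(i).* Suppose $\hat x_n\in\mathcal X$ is within $\zeta=N^{-2}$ of optimal in Step 1. Lemma B.1 gives $D(\hat x_n,x_n)\le\zeta$. Apply (3) with all $t_j=(32\zeta)^{-1/2}$. By (1), the expected gain at each leaf differs between $\hat x_n$ and $x_n$ by at most $\sqrt{\zeta/8}$. So the expected revenues differ by at most $\sqrt\zeta=1/N$. The objectives depend only on past buyers, so errors do not propagate, and the total loss is at most $1$.

With the couplings as extra variables, $\mathcal X$ is described by $O(2^J\max_j|\mathcal S_j|^2)$ variables and linear constraints. The nonlinear terms of $\Phi$ have the form $v\,f(u/v)$, where $0\le u\le v\le1$ and $f(t)=t\log t$. Their coefficients are positive and polynomially bounded.

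Replace $f$ by its linear interpolant on $P$ equal pieces, which has uniform error $O(\log P/P)$. Each term becomes a maximum of $P$ linear functions of $(u,v)$. A polynomially large $P$ makes the total error at most $\zeta/2$. The resulting linear program returns a suitable $\hat x_n$ together with its couplings.

Finally, $2^J=O(\sqrt N)$, and $|\mathcal S_j|$ is at most $|Q|^2$ in Theorem 5.2 and at most $|\Gamma_J|^2$ in Theorem 5.4. This gives the stated sizes. $\blacksquare$

*Proof of Proposition 5.6(ii).* Let $A=\{q:\sum_iq_i=t\}$ be a largest level set of $Q$. Then $|A|\ge K^{d-1}/d$ and $0<t<d(K-1)$. Draw $w$ uniformly from $A$, and define the monotone functions

$$g^0(q)=\mathbf 1\Big[\sum_iq_i>t\Big],\qquad g^w(q)=g^0(q)+\mathbf 1[q=w].$$

Each buyer is independently $(b,g)=(1,g^0)$ or $(1/2,g^w)$, with equal probability. Allocate the least version below bid $1/2$, version $w$ on $[1/2,1)$, and the greatest version at bid $1$. This earns $3N/4$ in expectation.

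Compare the market's run with a run that has the same bids and the same internal randomness, but in which every gain function is $g^0$. By Lemma D.1, that run earns at most $N/2$ in expectation. The two runs coincide unless, in the comparison run, $w$ is evaluated or lies in the range of some $a_n$.

Each such range is a chain, so it meets $A$ at most once. The runs therefore differ with probability at most $(E+N)/|A|\le1/8$. The market earns at most $5N/8$ in expectation, so its expected regret is at least $N/8$. $\blacksquare$
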